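# On the Minimum Age of Information in Non-Preemptive Status Update Systems With Packet Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** Status updates reach a source at random times and are sent through one non-preemptive server. Costa, Codreanu and Ephremides evaluated three rules for discarding packets in this system. We find a rule that minimizes the *average age* over all causal policies, allowing any buffer size, service order and idling. We assume renewal arrivals with increasing failure rate, and i.i.d. service times with a finite second moment. The optimal rule needs one buffer space and examines each packet once: the packet is sent if it advances the time stamp by at least a threshold, which is nondecreasing in its waiting time. For Poisson arrivals, a one-dimensional integral equation determines the threshold and the minimum age. In that case the optimum is strictly better, at every load, than blocking, replacement, replacement with a fixed deadline, and fixed waiting before service. For Poisson arrivals and one buffer space, we also obtain the minimum average *peak age* in closed form.

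## I. Introduction

A monitor that tracks a remote process needs recent samples, and it does not need all of them. The *age of information*, which is the time since the newest delivered sample was generated [2], measures how well this need is met. A sender that cannot control when samples appear can still lower the age by choosing which ones to transmit.

Costa, Codreanu and Ephremides [1] called this choice *packet management*. For Poisson arrivals of rate $\lambda$ and exponential service of rate $\mu$, they computed the average age and the peak age under three rules: blocking (M/M/1/1), one waiting space (M/M/1/2), and one waiting space with replacement (M/M/1/2\*). Their results include

$$\Delta_{M/M/1/1}=\frac1\lambda+\frac2\mu-\frac1{\lambda+\mu},$$

$$\Delta_{M/M/1/2^*}=\frac1\lambda+\frac2\mu+\frac{\lambda}{(\lambda+\mu)^2}+\frac1{\lambda+\mu}-\frac{2(\lambda+\mu)}{\lambda^2+\lambda\mu+\mu^2}.$$

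This paper determines the best that non-preemptive packet management can achieve. The service time $S$ may have any distribution with a finite second moment. There are three main results.

**(*i*)** If the interarrival times have increasing failure rate, a monotone threshold policy minimizes the average age over all causal non-preemptive policies (Theorem 1). This covers Poisson, Erlang, uniform and periodic arrivals.

**(*ii*)** For Poisson arrivals, the minimum is $1/\lambda+1/\mu+c(0)$, where the threshold $c$ is the unique nonnegative solution of an explicit integral equation (Theorem 2). We deduce strict improvements over earlier rules and obtain light- and heavy-traffic asymptotics.

**(*iii*)** For Poisson arrivals and one buffer space, replacement with a deadline of exactly $1/\lambda$ minimizes the average peak age, whatever the service distribution (Theorem 3).

### A. Related Work

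The formulas of [1] were extended to general service times and to the full age distribution in [3], [4], and general arrivals were treated in [5]. Kam et al. [6] added packet deadlines. Zou, Ozel and Subramaniam [7], whose model is closest to ours, added deterministic waiting periods to the M/G/1/1 and M/G/1/2\* queues. These papers evaluate or tune given families of policies.

The guarantees known to us against all non-preemptive policies are approximate. Bedewy, Sun and Shroff [8] show that serving the freshest packet first is within an additive constant of optimal for new-better-than-used service times. Saurav and Vaze [9] obtain a multiplicative guarantee for several sources.

Exact optima are known in two limiting models. Yates [10] and Sun et al. [11] solve the case in which samples can be generated at will, and show that idling can help. Saurav and Vaze [12] solve the case of Poisson arrivals, instantaneous delivery and a transmission cost. They show there that a packet should be sent on arrival or never. Theorem 1 proves a counterpart of this property when service takes time and packets age in a buffer.

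Preemption leads to a different problem, studied in [8], [13], [14]. In particular, Li, İnce and Uysal [14] give optimality equations for a bufferless preemptive server. We make no claim against preemptive policies. A stopping rule for peak age in an intermittent sensing model appears in [15].

Our formulation resembles the batch service control problem of Deb and Serfozo [16]. We use a lattice argument in the manner of Topkis [17] and the standard vanishing discount method [18]. The steps we need are proved below.

### B. Organization

Section II describes the model and the policies. Section III defines the metrics and gives a test for optimality. Section IV derives the optimal policies. Section V contains numerical values, and Section VI concludes.

## II. Problem Statement and System Model

Packets arrive at times $0=t_0<t_1<\cdots$, and packet $n$ carries the time stamp $t_n$. The interarrival times $X_n=t_n-t_{n-1}$ are i.i.d. copies of $X>0$, with mean $1/\lambda$. Put $\bar F(y)=\mathbb P(X>y)$ and $\omega=\sup\{y:\bar F(y)>0\}$.

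We assume that $X$ has *increasing failure rate* (IFR) in the weak sense: for each $z\ge0$, the ratio $\bar F(y+z)/\bar F(y)$ is nonincreasing in $y\in[0,\omega)$. All moments of $X$ are then finite.

Service times are i.i.d. copies of $S>0$, independent of the arrivals, with $\mathbb E[S]=1/\mu$ and $\mathbb E[S^2]<\infty$. Let $\rho=\lambda/\mu$. A transmission cannot be interrupted, and the source observes when it ends. At time zero the server is free and the destination holds the stamp $0$.

**Definition 1 (Age of Information).** If $U(t)$ is the largest stamp held by the destination at time $t$, the age is $\Delta(t)=t-U(t)$.

**Definition 2 (Policy).** At each arrival or service completion after which the server is free, a policy selects a stored packet and a delay in $[0,\infty]$. The packet enters service after that delay, unless a new packet arrives by then, in which case the choice is made again. Choices are measurable functions of the observed past and an independent random seed. Any number of packets may be stored or discarded.

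Nothing new is observed between these events, so the definition covers all causal non-preemptive rules.

**Definition 3 (Threshold Policy).** The *gain* of a packet is its stamp minus the largest stamp that entered service earlier, taken to be $0$ initially. Given $c:[0,\omega)\to[0,\infty)$, the policy $\pi_c$ stores only the newest packet. It examines this packet at the first moment the server is free. If the packet has waited $y$ and has gain $d$, it is sent immediately when $d\ge c(y)$ and is discarded otherwise.

The choice $c\equiv0$ gives the replacement rule of [1].

Notation: $x^+=\max(x,0)$, $x\wedge y=\min(x,y)$ and $x\vee y=\max(x,y)$. The letter $C$ denotes a finite constant that may change from line to line.

## III. Metrics for Age of Information

### A. Average Age

For a policy $\pi$, let

$$\Delta_\pi=\liminf_{\tau\to\infty}\frac1\tau\,\mathbb E\int_0^\tau\Delta(t)\,dt,\qquad \Delta^*=\inf_\pi\Delta_\pi .$$

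We divide the area under the age curve according to the *frames* $[t_n,t_{n+1})$. Let $\mathcal F_n$ be generated by the seed, by $X_1,\dots,X_n$, and by the durations of all transmissions started before $t_n$.

Let $t_n+Y_n$ be the first time, at or after $t_n$, at which a transmission would start if no further packet arrived. Then $Y_n\in[0,\infty]$ is $\mathcal F_n$-measurable. This transmission takes place in frame $n$ exactly when $I_n:=\mathbf 1\{Y_n<X_{n+1}\}$ equals one, and we then call it *counted*. Let $S_n$ be its duration, drawn whether or not it is used. The variables $X_{n+1}$ and $S_n$ are independent of each other and of $\mathcal F_n$.

Suppose that the counted transmission of each frame $n$ carried the stamp $t_n$, and ignore all other transmissions. The resulting age $\tilde\Delta$ satisfies $\tilde\Delta\le\Delta$, with equality for threshold policies.

In this modified system, let $D_n$ be the gain of packet $n$ and $R_n$ the remaining service time that it finds. Then $D_0=R_0=0$, $Y_n\ge R_n$, and

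$$(D_{n+1},R_{n+1})=\begin{cases}\big(X_{n+1},\,(Y_n+S_n-X_{n+1})^+\big),&I_n=1,\\[2pt] \big(D_n+X_{n+1},\,(R_n-X_{n+1})^+\big),&I_n=0.\end{cases}\tag{1}$$

For $t$ in frame $n$,

$$\tilde\Delta(t)=(t-t_n)+D_n\mathbf 1\{t<t_n+Y_n\}+\sum_jI_jD_j\mathbf 1\{t_j+Y_j\le t<t_j+Y_j+S_j\}.\tag{2}$$

The three terms are the age of the newest arrival, the gain not yet sent, and the gain in transit.

For a function $B$ on $[0,\infty)^2$ and $r\le y\le\infty$, define

$$Q_B(d,r,y)=\mathbb E\Big[d\,(X\wedge y)+\mathbf 1\{X\le y\}B\big(d+X,(r-X)^+\big)+\mathbf 1\{X>y\}B\big(X,(y+S-X)^+\big)\Big],$$

$$TB(d,r)=\inf_{r\le y\le\infty}Q_B(d,r,y).$$

We consider functions with the growth bound

$$|B(d,r)|\le C(1+d+r)(1+r).\tag{3}$$

**Lemma 1.** *Let $B$ be Borel, bounded below and satisfy (3), and suppose that $\gamma+B=TB$ for a constant $\gamma$. Put*

$$\Delta_\gamma=\frac{\lambda\mathbb E[X^2]}2+\frac1\mu+\lambda\gamma,\qquad \mathcal E_n=Q_B(D_n,R_n,Y_n)-TB(D_n,R_n)\ge0 .$$

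*Every policy satisfies*

$$\Delta_\pi\ge\Delta_\gamma+\liminf_{\tau\to\infty}\frac1\tau\,\mathbb E\sum_{n:\,t_n<\tau}\mathcal E_n .\tag{4}$$

*If a threshold policy has $\mathcal E_n=0$ for all $n$, its expected time-average age converges to $\Delta_\gamma$.*

*Proof.* Let $N=\min\{n:t_n\ge\tau\}$ and $M=\max_{n<N}(X_{n+1}+S_n)$. The elementary renewal theorem gives $\mathbb EN=\lambda\tau+o(\tau)$. For every $a>0$, Wald's identity gives

$$\mathbb E[M^2]\le a^2+\mathbb E[N]\,\mathbb E\big[(X+S)^2;\,X+S>a\big].$$

Hence $\mathbb E[M^2]=o(\tau)$. Define

$$\Sigma_\tau=\sum_{n<N}\Big[\tfrac12X_{n+1}^2+D_n(X_{n+1}\wedge Y_n)+I_nD_nS_n\Big].$$

Every frame and counted transmission in this sum ends by $\tau+M$. Thus (2) yields

$$0\le\Sigma_\tau-\int_0^\tau\tilde\Delta(t)\,dt\le M\tilde\Delta(\tau)+\tfrac12M^2 .\tag{5}$$

By (1),

$$\mathbb E\big[D_n(X_{n+1}\wedge Y_n)+B(D_{n+1},R_{n+1})-B(D_n,R_n)\,\big|\,\mathcal F_n\big]=\gamma+\mathcal E_n .$$

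Sum over $n<N\wedge k$, take expectations, and let $k\to\infty$. The terminal term is dominated, because $D_n\le\tau+M$ and $R_n\le M$ for $n\le N$. Using also $\sum_{n<N}I_nD_n=t_N-D_N$ and $\mathbb Et_N=\mathbb EN/\lambda$, we obtain

$$\mathbb E\Sigma_\tau=\frac{\mathbb EN}{\lambda}\Delta_\gamma+\mathbb E\sum_{n<N}\mathcal E_n+B(0,0)-\mathbb E\Big[B(D_N,R_N)+\frac{D_N}\mu\Big].\tag{6}$$

To prove (4), assume $\Delta_\pi<\infty$ and let $\tau\to\infty$ along a sequence that attains the lower limit. The age grows at most at unit rate, so $\tilde\Delta(\tau)^2\le2\int_0^\tau\tilde\Delta$. Therefore $\mathbb E[\tilde\Delta(\tau)^2]=O(\tau)$ along this sequence. Moreover, $D_N\le\tilde\Delta(\tau)+M$ and $R_N\le M$. By (3) and the Cauchy–Schwarz inequality, the last expectation in (6) and the mean of the right side of (5) are $o(\tau)$. This proves (4).

If all $\mathcal E_n$ vanish and $\tilde\Delta=\Delta$, then (5), (6) and the lower bound on $B$ show that the upper limit is at most $\Delta_\gamma$. ∎

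### B. Peak Age

As in [1], the *peak age* $A_k$ is the age just before the $k$th delivery. For this metric we restrict attention to *single-buffer* policies. Such a policy stores at most one packet besides the one in service, sends each packet at most once, and almost surely makes infinitely many transmissions. All three rules of [1] are of this kind.

Let the $k$th transmitted packet have waiting time $W_k$ and service time $S^{(k)}$, and let $V_k$ be the idle time preceding its service. Then

$$A_k=W_{k-1}+S^{(k-1)}+V_k+S^{(k)}.\tag{7}$$

The average peak age is $\liminf_{n\to\infty} n^{-1}\sum_{k=2}^{n}\mathbb E[A_k]$.

## IV. Characterizing the Minimum Average Age and Peak Age

### A. Arrivals With Increasing Failure Rate

#### 1) Preliminary Calculations

Let $\mathcal B$ be the set of nonnegative functions that satisfy (3) and the following two conditions.

* **(a)** $B(d,r)$ is nondecreasing in both variables and concave in $d$.
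* **(b)** For all $r,a\ge0$, the function $d\mapsto B(d,r)-B(d+a,0)$ is nondecreasing.

Such functions are continuous in $d>0$ and monotone in $r$, hence Borel.

For $r\le y<\omega$, subtraction gives

$$Q_B(d,r,y)=Q_B(d,r,\infty)+\bar F(y)K_B(d,y),\tag{8}$$

where

$$K_B(d,y)=\mathbb E\big[k_d(X,X-y)\,\big|\,X>y\big],\qquad k_d(x,z)=\mathbb EB\big(x,(S-z)^+\big)-B(d+x,0)-dz .$$

For $y\ge\omega$ we have $Q_B(d,r,y)=Q_B(d,r,\infty)$.

The next lemma shows that a packet need never be held while the server is free.

**Lemma 2.** *Let $B\in\mathcal B$. As a function of $d$, $K_B(d,y)$ is continuous and strictly decreases to $-\infty$. As a function of $y$, it is nondecreasing. Moreover,*

$$TB(d,r)=\min\{Q_B(d,r,r),\,Q_B(d,r,\infty)\},\tag{9}$$

*and $TB\in\mathcal B$.*

*Proof.* The claims about $d$ follow from (a), dominated convergence, and $\mathbb E[X-y\mid X>y]>0$.

For $u\in(0,1)$, put $x_y(u)=\inf\{x:\bar F(x)\le u\bar F(y)\}$. When $u$ is uniform, $x_y(u)$ has the law of $X$ given $X>y$. It is nondecreasing in $y$, because $\bar F$ is nonincreasing. On the other hand,

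$$x_y(u)-y=\inf\{z\ge0:\bar F(y+z)/\bar F(y)\le u\}$$

is nonincreasing in $y$ by the IFR assumption. Now $k_d(x,z)$ is nondecreasing in $x$ by (b) and nonincreasing in $z$ by (a). Hence

$$K_B(d,y)=\int_0^1k_d\big(x_y(u),x_y(u)-y\big)\,du$$

is nondecreasing in $y$.

Equation (9) is immediate if $r\ge\omega$, so let $r\le y<\omega$. If $K_B(d,r)\ge0$, then $K_B(d,y)\ge0$. If $K_B(d,r)<0$, then

$$\bar F(y)K_B(d,y)\ge\bar F(y)K_B(d,r)\ge\bar F(r)K_B(d,r).$$

In both cases (8) gives (9).

It remains to show that $TB\in\mathcal B$. Write $Q=Q_B$. The growth bound follows from $0\le TB(d,r)\le Q(d,r,\infty)$. For fixed $y$, the function $Q$ is nondecreasing in $d$ and $r$ and concave in $d$. The allowed set of $y$ shrinks as $r$ grows. This proves (a) for $TB$.

For (b), fix $d<d'$, $a\ge0$, $y\ge r$ and $z\ge0$. If $z\le y$, a term-by-term comparison using (a) and (b) gives

$$Q(d',r,y)-Q(d,r,y)\ge Q(d'+a,0,z)-Q(d+a,0,z).\tag{10}$$

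If $z>y$, then $Q(d,r,z)-Q(d,r,y)$ equals

$$d\,\mathbb E[X\wedge z-X\wedge y]+\mathbb E[B(d+X,0);\,y<X\le z]$$

plus terms that involve neither $d$ nor $r$. Therefore

$$Q(d+a,0,z)-Q(d+a,0,y)\ge Q(d,r,z)-Q(d,r,y).\tag{11}$$

When $z\le y$, use (10). When $z>y$, add (11) to the case $z=y$ of (10). Either way,

$$Q(d',r,y)+Q(d+a,0,z)\ge Q(d,r,y\vee z)+Q(d'+a,0,y\wedge z)\ge TB(d,r)+TB(d'+a,0).$$

Taking infima over $y$ and $z$ proves (b) for $TB$. ∎

**Lemma 3.** *There exist $\gamma\ge0$ and $B\in\mathcal B$ with $\gamma+B=TB$.*

*Proof.* Let $L(r)=\mathbb E\min\{t_n:t_n\ge r\}$. Then $L(0)=0$, $L(r)\le C(1+r)$, and $L(r)=1/\lambda+\mathbb EL((r-X)^+)$ for $r>0$. Thus $\Phi(d,r)=(d+r)L(r)$ satisfies (3), and

$$Q_\Phi(d,r,\infty)\le\Phi(d,r)\quad\text{for }r>0,\qquad \phi:=\mathbb E\Phi\big(X,(S-X)^+\big)<\infty .$$

Fix $\alpha\in(0,1)$, and set $B^0=0$ and $B^{k+1}=T(\alpha B^k)$. These functions increase with $k$ and lie in $\mathcal B$. Choosing $y=\infty$ when $r>0$ and $y=0$ when $r=0$ shows by induction that $B^k\le\Phi+\phi/(1-\alpha)$. Their limit $B_\alpha$ therefore lies in $\mathcal B$. By (9) and monotone convergence, $B_\alpha=T(\alpha B_\alpha)$.

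Put $H_\alpha=\alpha\mathbb EB_\alpha(X,(S-X)^+)$. The preceding bound gives $(1-\alpha)H_\alpha\le\phi$. A second induction with the same choices of $y$ gives $B^k\le\Phi+H_\alpha$, and hence $B_\alpha\le\Phi+H_\alpha$.

Let $v(d)=H_\alpha-B_\alpha(d,0)$, which lies in $[0,H_\alpha]$. By (9),

$$v(d)=\big((1-\alpha)H_\alpha-d/\lambda+\alpha\mathbb Ev(d+X)\big)^+\le(\phi-d/\lambda)^++\alpha\mathbb Ev(d+X).$$

Iteration gives $v(0)\le C_0:=\sum_{n\ge0}\mathbb E(\phi-t_n/\lambda)^+$. This sum is finite because the renewal function is finite.

Consequently $b_\alpha=B_\alpha-B_\alpha(0,0)\in\mathcal B$ and $\gamma_\alpha=(1-\alpha)B_\alpha(0,0)$ satisfy

$$0\le b_\alpha\le\Phi+C_0,\qquad0\le\gamma_\alpha\le\phi,\qquad\gamma_\alpha+b_\alpha=T(\alpha b_\alpha).$$

Helly's selection theorem and a diagonal argument give a sequence $\alpha\uparrow1$ along which $\gamma_\alpha$ converges, and $b_\alpha(d,r)$ converges for all rational $d\ge0$ and all $r$. Concavity and the uniform bound make the functions $b_\alpha(\cdot,r)$ locally equi-Lipschitz on $(0,\infty)$. Convergence therefore holds for all $d$.

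The limit belongs to $\mathcal B$. By (9) and dominated convergence, it satisfies the required equation. ∎

#### 2) Average Age

Fix $(\gamma,B)$ from Lemma 3, write $K=K_B$, and define

$$c(y)=\min\{d\ge0:K(d,y)\le0\},\qquad 0\le y<\omega.$$

**Theorem 1.** *Suppose that the arrivals form an IFR renewal process and $\mathbb E[S^2]<\infty$. Then $c$ is finite and nondecreasing, and $\pi_c$ minimizes the average age over all causal non-preemptive policies. Its expected time-average age converges to*

$$\Delta^*=\frac{\lambda\mathbb E[X^2]}2+\frac1\mu+\lambda\gamma .$$

*Proof.* By Lemma 2, $c$ is finite and nondecreasing, and $K(d,y)\le0$ exactly when $d\ge c(y)$.

If $R_n<\omega$, the policy $\pi_c$ has $Y_n=R_n$ when $D_n\ge c(R_n)$ and $Y_n=\infty$ otherwise. Then $\mathcal E_n=0$ by (8) and (9). If $R_n\ge\omega$, every choice gives $\mathcal E_n=0$. Lemma 1 completes the proof. ∎

The policy does not need to know $R_n$ in advance. It acts when the server becomes free, and by then $R_n$ is the observed waiting time.

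### B. Poisson Arrivals

#### 1) Preliminary Calculations

From now on $X$ is exponential. Put $\theta=\lambda\gamma$, so that $\Delta^*=1/\lambda+1/\mu+\theta$.

Adding a constant to $B$ changes neither $K$ nor the equation $\gamma+B=TB$. Choose the constant so that $\mathbb EB(X,(S-X)^+)=\gamma$. Then (9) gives $B(d,0)\le0$, with equality for $d\ge c(0)$.

Let $h(y)=\lambda\mathbb EB(y+X,(S-X)^+)$, so that $h(y)\ge h(0)=\theta\ge0$. By memorylessness,

$$\lambda K(d,y)=h(y)-d-\lambda\mathbb EB(d+y+X,0)\ge h(y)-d,\tag{12}$$

with equality for $d\ge c(0)$.

Taking $d=c(y)\ge c(0)$ gives $h(y)\le c(y)$. If $c(y)>0$, equality holds because $K(c(y),y)=0$. If $c(y)=0$, it holds because $h(y)\ge0$. Hence

$$c=h,\qquad c(0)=\theta,\qquad\lambda\min\{K(d,y),0\}=-(d-c(y))^+.$$

By (8) and (9), the optimality equation becomes

$$\lambda B(d,r)=f(d,r)+\lambda\mathbb EB\big(d+X,(r-X)^+\big),\qquad f(d,r)=d-\theta-e^{-\lambda r}(d-c(r))^+.$$

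Insert this repeatedly into $c(w)=\lambda\mathbb EB(w+t_1,(S-t_1)^+)$. The remainder $B(w+t_n,(S-t_n)^+)$ vanishes once $t_n\ge S\vee\theta$. By (3), it is dominated by $C(1+w+\theta+S)(1+S)$, so its mean tends to zero. Since the arrivals have intensity $\lambda$,

$$c(w)=\mathbb E\sum_{n\ge1}f\big(w+t_n,(S-t_n)^+\big)=\lambda\mathbb E\int_0^\infty f\big(w+t,(S-t)^+\big)\,dt .$$

Split the integral at $t=S$ and use $f(d,0)=-(\theta-d)^+$. The result is $c=G_\theta c$, where

$$(G_xq)(w)=\lambda\,\mathbb E\Big[(w-x)S+\frac{S^2}2-\frac{((x-w-S)^+)^2}2-\int_0^Se^{-\lambda y}\big(w+S-y-q(y)\big)^+dy\Big].\tag{13}$$

We will use the constants

$$\sigma=\mathbb Ee^{-\lambda S},\qquad\kappa=\rho-1+\sigma>0,\qquad\nu=\lambda\mathbb E\int_0^Sye^{-\lambda y}dy,$$

$$\eta=\lambda\mathbb E\int_0^S(1-e^{-\lambda y})(S-y)\,dy=\frac{\lambda\mathbb E[S^2]}2-\frac\kappa\lambda>0 .$$

The identity $z^+=z+(-z)^+$ turns (13) into

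$$(G_xq)(w)=\kappa w+\eta-\rho x+\lambda\mathbb E\int_0^Se^{-\lambda y}q(y)\,dy-\varepsilon_{x,q}(w),\tag{14}$$

where

$$\varepsilon_{x,q}(w)=\lambda\mathbb E\Big[\frac{((x-w-S)^+)^2}2+\int_0^Se^{-\lambda y}\big(q(y)+y-w-S\big)^+dy\Big]$$

is nonnegative and nonincreasing in $w$. Write $\varepsilon=\varepsilon_{\theta,c}$. Then (14) gives

$$c(w)=\theta+\kappa w+\varepsilon(0)-\varepsilon(w).\tag{15}$$

Finally, setting $w=0$ in (13) gives

$$g(\theta)=\frac\theta\lambda+J,\tag{16}$$

where

$$g(x)=\frac{\mathbb E[((S-x)^+)^2]-x^2}2,\qquad J=\mathbb E\int_0^\infty e^{-\lambda y}\big(S-y-c(y)\big)^+dy .$$

#### 2) Average Age

**Theorem 2.** *For Poisson arrivals and $\mathbb E[S^2]<\infty$, the optimal threshold $c$ is the unique nonnegative Borel solution of $c=G_{c(0)}c$, and*

$$\Delta^*=\frac1\lambda+\frac1\mu+c(0).$$

*The function $c$ is positive, continuous, concave and strictly increasing.*

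*For each $x\ge0$, the iterates of $G_x$ started from $w\mapsto\kappa w$ converge uniformly, at geometric rate $1-\sigma$, to a function $c_x$. The map $x\mapsto c_x(0)-x$ is strictly decreasing. Its zero is $\theta=c(0)$, and $c=c_\theta$.*

*Proof.* Let $\mathcal X$ consist of the Borel functions $q$ for which $q(w)-\kappa w$ is bounded. It is complete under the uniform distance, and (14) shows that $G_x$ maps it into itself.

By (13), $G_x$ preserves order, is nonincreasing in $x$, and is a contraction with modulus $\lambda\mathbb E\int_0^Se^{-\lambda y}dy=1-\sigma<1$. Its fixed point $c_x$ is therefore nonincreasing in $x$. Hence $c_x(0)-x$ is strictly decreasing.

Any nonnegative solution of $q=G_{q(0)}q$ satisfies

$$0\le q(w)\le\rho w+\lambda\mathbb E[S^2]/2\tag{17}$$

by (13), and so lies in $\mathcal X$ by (14). Thus $q=c_x$, where $x=q(0)$ is the unique zero of $c_x(0)-x$. We have shown that $c$ is such a solution, so it is the only one.

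The right side of (13) is continuous and concave in $w$, and (15) shows that $c$ is strictly increasing. If $\theta=0$, then $c(0)\ge(G_00)(0)=\eta>0$, a contradiction. ∎

The minimum age can thus be found by bisection on $x\in[0,\lambda\mathbb E[S^2]/2]$. Since $c(0)>0$, the optimal policy sometimes discards a new packet that finds the server free.

We now compare with earlier rules. *Replacement with deadline* $\delta\in[0,\infty]$ is the M/G/1/2\* rule, modified to discard a packet that has waited longer than $\delta$. The values $\delta=0$ and $\delta=\infty$ give M/G/1/1 and M/G/1/2\*. The M/G/1/2 queue needs no separate treatment, since it has the departure times of M/G/1/2\* and delivers packets that are no fresher.

The rules of [7] delay service by a constant $\epsilon_I$ after an arrival to an empty system. Their buffered version also waits a constant $\epsilon_B$ after a completion that leaves a packet waiting.

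**Corollary 1.** *Under the assumptions of Theorem 2, for every $\lambda>0$, the following have average age strictly larger than $\Delta^*$: replacement with any deadline $\delta\in[0,\infty]$, and the rules of [7] with any fixed waiting periods.*

*Proof.* By (8) and (12), the choice $Y_n=y$ in state $(D_n,R_n)=(d,r)$ has

$$\lambda\mathcal E_n\ge e^{-\lambda y}(c(y)-d)+e^{-\lambda r}(d-c(r))^+,$$

where the first term is zero if $y=\infty$. Since $c$ is strictly increasing, $\mathcal E_n>0$ in each of three cases:

1. $r<y<\infty$;
2. $y=r$ and $d<c(r)$;
3. $y=\infty$ and $d>c(r)$.

Each listed policy regenerates, with finite mean cycle length, at arrivals that find the system empty. Assign the value $\mathcal E_n$ at such an arrival to the cycle that it closes. By (4) and the renewal reward theorem, it suffices to show that one of the three cases has positive probability in a cycle.

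A positive waiting period produces case 1. With zero waiting periods, the rules of [7] are deadline rules.

Suppose that a deadline rule almost surely avoids cases 2 and 3. Given that the first service of a cycle lasts $s$, the next arrival finds the state $(s-r,r)$, where $r$ has positive density on $(0,s)$. Hence, for almost every $s$ under the service law and almost every $r\in(0,s)$,

$$r\le\delta\iff r+c(r)\le s.$$

Taking $r$ near $s$ shows that $\delta<S$ almost surely. By (16), $g(\theta)>0$, so $\mathbb P(S>\theta)>0$, and taking $r$ near zero shows that $\delta>0$. Continuity then forces $S=s:=\delta+c(\delta)$ almost surely.

But with positive probability a packet is sent after waiting some $w\in(0,\delta)$. The next arrival then finds $(w+s-r,r)$, again with positive density on $(0,s)$. For $r$ slightly above $\delta$, the rule discards this packet although $w+s-r>c(r)$. This is case 3, a contradiction. ∎

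The loss of the replacement rule can be written exactly. Its average age is known from [3] and [4, Corollary 3]. In our notation it is

$$\Delta_{M/G/1/2^*}=\frac1\mu+\nu+\frac{\lambda\mathbb E[S^2]/2+1/\lambda-\nu}{\rho+\sigma}=\frac1\lambda+\frac1\mu+\frac{\eta+\kappa\nu}{\rho+\sigma}.$$

Substituting (15) into (14) at $w=0$ gives

$$(\rho+\sigma)\big(\Delta_{M/G/1/2^*}-\Delta^*\big)=\eta+\kappa\nu-(\rho+\sigma)\theta=\sigma\varepsilon(0)+\lambda\mathbb E\int_0^Se^{-\lambda y}\varepsilon(y)\,dy .\tag{18}$$

The right side lies between $\sigma\varepsilon(0)$ and $\varepsilon(0)$.

For the limiting regimes, let $\beta$ be the unique positive zero of $g$, and put $\ell=\mathbb E[S\vee\beta]$. The value $1/\mu+\beta$ is the minimum age of a source that generates samples at will [10], [11].

**Corollary 2.** *Fix the service distribution, with $\mathbb E[S^2]<\infty$, and let the arrivals be Poisson. As $\lambda\to\infty$,*

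$$\Delta^*=\frac1\mu+\beta+\frac{1-\mathbb E\,e^{-(S-\beta)^+/\ell}}{\lambda}+o(1/\lambda).\tag{19}$$

*If also $\mathbb E[S^3]<\infty$, then as $\lambda\to0$,*

$$\Delta_{M/G/1/2^*}-\Delta^*\sim\frac{\lambda^5}2\,\mathbb E\Big[\Big(\frac{\mathbb E[S^3]}6+\frac{\mathbb E[S^2]}2S\Big)^2\Big].\tag{20}$$

*Proof.* We have $g'(x)=-\mathbb E[S\vee x]<0$ and $0\le J\le1/(\lambda\mu)$. Hence (16) gives $\theta<\beta$, and $\theta\to\beta$ as $\lambda\to\infty$. By (13),

$$\Big|c(w)-\theta-\lambda\int_0^w\Big(\frac1\mu+\mathbb E(\theta-v-S)^+\Big)dv\Big|\le w .$$

It follows that $c(u/\lambda)\to\beta+\ell u$ for each $u\ge0$. With $Z=(S-\beta)^+$, dominated convergence yields

$$\lambda J\to\mathbb E\int_0^\infty e^{-u}(Z-\ell u)^+du=\mathbb EZ-\ell+\ell\,\mathbb Ee^{-Z/\ell}.$$

Since $\beta+\mathbb EZ=\ell$, equation (16) gives $\lambda g(\theta)\to\ell\,\mathbb Ee^{-Z/\ell}$. Also $g(\theta)\sim\ell(\beta-\theta)$, which proves (19).

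Now let $\lambda\to0$. A change of variable gives

$$\varepsilon(0)=\lambda\mathbb E\int_0^\infty e^{-\lambda(S-t)^+}\big(c((S-t)^+)-t\big)^+dt\le\frac\lambda2\mathbb E[c(S)^2].\tag{21}$$

By (17), this is $O(\lambda^3)$. Further,

$$\kappa/\lambda^2\to\mathbb E[S^2]/2,\qquad\eta/\lambda^2\to\mathbb E[S^3]/6,\qquad\nu\to0,\qquad\sigma\to1.$$

Equation (18) therefore gives $\theta/\lambda^2\to\mathbb E[S^3]/6$, and (15) gives $c(y)=\theta+\kappa y+O(\lambda^3)$ uniformly in $y$.

Substitute $t=\lambda^2u$ in (21) and divide by $\lambda^5$. The integrand is dominated by $(C(1+S)-u)^+$ and converges to $(\mathbb E[S^3]/6+S\,\mathbb E[S^2]/2-u)^+$. Thus $\varepsilon(0)$ is asymptotic to the right side of (20), and (18) completes the proof. ∎

#### 3) Peak Age

**Theorem 3.** *For Poisson arrivals, replacement with deadline $1/\lambda$ minimizes the average peak age over all causal non-preemptive single-buffer policies. The minimum is*

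$$A^*=\frac2\mu+\frac{1-\mathbb E[\zeta e^{-\zeta}]}\lambda,\qquad\zeta=(\lambda S)\wedge1.\tag{22}$$

*Proof.* The buffer is empty when a transmission starts. At the end of transmission $k-1$, let $\xi$ be the age of the newest packet that arrived during it, with $\xi=\infty$ if there was none. Under every policy,

$$\mathbb P(\xi>t)=\mathbb Ee^{-\lambda(S\wedge t)}.$$

Any stored packet has age at least $\xi$.

Let $z$ be the delay chosen at this moment, with $z=\infty$ if nothing is stored. Let $X$ be the exponential time to the next arrival. Then $V_k\ge X\wedge z$, and $W_k\ge\xi$ on $\{X>z\}$. Given the past, the mean of $V_k+W_k$ is therefore at least

$$(1-e^{-\lambda z})\frac1\lambda+e^{-\lambda z}\xi\ \ge\ \xi\wedge\frac1\lambda,$$

where the second term is zero if $z=\infty$. The deadline rule attains $\xi\wedge(1/\lambda)$: it sends at once if $\xi\le1/\lambda$, and otherwise sends the next arrival without delay. Finally,

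$$\mathbb E\Big[\xi\wedge\frac1\lambda\Big]=\mathbb E\int_0^{1/\lambda}e^{-\lambda(S\wedge t)}dt=\frac{1-\mathbb E[\zeta e^{-\zeta}]}\lambda .$$

Sum (7) and pair each $V_k$ with $W_k$. The two unpaired terms are nonnegative, and they have bounded means under the deadline rule. The result follows. ∎

For M/G/1/2\*, the mean of $V_k+W_k$ is $\nu+\sigma/\lambda$, which gives (22) with $\lambda S$ in place of $\zeta$. Since $xe^{-x}$ has its unique maximum at $x=1$, the deadline is a strict improvement exactly when $\mathbb P(S>1/\lambda)>0$. For exponential service,

$$A^*=\frac1\lambda+\frac2\mu-\frac{\mu+\lambda e^{-1-\mu/\lambda}}{(\lambda+\mu)^2}.$$

This is below the best value in [1] by $\lambda e^{-1-\mu/\lambda}/(\lambda+\mu)^2$.

The single-buffer restriction is needed in Theorem 3. The first-come-first-served M/M/1 queue has average peak age $1/\lambda+1/(\mu-\lambda)$, which is smaller than $A^*$ for small $\lambda$.

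## V. Numerical Results

We return to the model of [1], with Poisson arrivals and exponential service of rate $\mu=1$. Here the minimum age can be enclosed by the roots of two scalar equations. We have

$$g(x)=e^{-x}-\frac{x^2}2,\qquad\kappa=\frac{\lambda^2}{1+\lambda},\qquad J=\int_0^\infty e^{-(1+\lambda)y-c(y)}dy .$$

Differentiating (13) at zero and using (16) gives

$$c'(0+)=\lambda(\theta+e^{-\theta}-J)=m(\theta),\qquad m(x):=x(1+\lambda+\lambda x/2).$$

By (15) and concavity, $\theta+\kappa y\le c(y)\le\theta+m(\theta)y$. Inserting these bounds in (16) yields

$$\Psi(\theta,m(\theta))\le1\le\Psi(\theta,\kappa),\qquad\Psi(x,k):=e^x\Big(\frac x\lambda+\frac{x^2}2\Big)+\frac1{1+\lambda+k}.$$

Both $\Psi(x,\kappa)$ and $\Psi(x,m(x))$ increase strictly from below one to infinity. For the latter, the first term has derivative at least $1/\lambda+x$, while the second has derivative at least $-(1+\lambda+\lambda x)/(1+\lambda)^2$.

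Hence $\theta$ lies between the root of $\Psi(x,\kappa)=1$ and the root of $\Psi(x,m(x))=1$. Table I lists the resulting intervals for $\Delta^*$, rounded outward.

**Table I.** Average age for exponential service with $\mu=1$.

| $\lambda$ | M/M/1/1 | M/M/1/2\* | Minimum $\Delta^*$ |
|---|---|---|---|
| 1 | 2.500 | 2.417 | [2.356, 2.374] |
| 2 | 2.167 | 2.198 | [2.061, 2.075] |
| 5 | 2.033 | 2.118 | [1.946, 1.952] |
| 10 | 2.009 | 2.075 | [1.920, 1.923] |

In heavy traffic, $\beta^2=2e^{-\beta}$ gives $\beta\approx0.9012$, and the leading terms of (19) are approximately $1.9012+0.1760/\lambda$. Both rules of [1] in the table tend to $2$. In light traffic, (20) shows that the loss of M/M/1/2\* is asymptotic to $5\lambda^5/2$.

## VI. Final Remarks

For a non-preemptive server with IFR renewal arrivals and service times of finite second moment, one buffer space and one threshold comparison per packet achieve the minimum average age. With Poisson arrivals, equation (13) determines the threshold. Plain replacement is then never optimal, although its loss in light traffic is only of fifth order when the service time has a finite third moment.

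The IFR assumption entered through the coupling in Lemma 2. For bursty arrivals that coupling is unavailable, and we have not determined the optimal policy. The minimum average peak age with more than one buffer space is also not settled here.

## References

[1] M. Costa, M. Codreanu, and A. Ephremides, "On the age of information in status update systems with packet management," *IEEE Trans. Inf. Theory*, 2016; arXiv:1506.08637.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[3] Y. Inoue, H. Masuyama, T. Takine, and T. Tanaka, "A general formula for the stationary distribution of the age of information and its application to single-server queues," *IEEE Trans. Inf. Theory*, 2019.

[4] G. Kesidis, T. Konstantopoulos, and M. A. Zazanis, "Age of information without service preemption," arXiv:2104.08050.

[5] J. P. Champati, H. Al-Zubaidy, and J. Gross, "On the distribution of AoI for the GI/GI/1/1 and GI/GI/1/2\* systems: Exact expressions and bounds," arXiv:1905.04068.

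[6] C. Kam, S. Kompella, G. D. Nguyen, J. E. Wieselthier, and A. Ephremides, "On the age of information with packet deadlines," *IEEE Trans. Inf. Theory*, 2018.

[7] P. Zou, O. Ozel, and S. Subramaniam, "Waiting before serving: A companion to packet management in status update systems," arXiv:1901.02873.

[8] A. M. Bedewy, Y. Sun, and N. B. Shroff, "Minimizing the age of information through queues," arXiv:1709.04956.

[9] K. Saurav and R. Vaze, "Scheduling to minimize age of information with multiple sources," arXiv:2204.02953.

[10] R. D. Yates, "Lazy is timely: Status updates by an energy harvesting source," in *Proc. IEEE ISIT*, 2015.

[11] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," arXiv:1601.02284.

[12] K. Saurav and R. Vaze, "Minimizing the sum of age of information and transmission cost under stochastic arrival model," arXiv:2104.10905.

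[13] V. Kavitha, E. Altman, and I. Saha, "Controlling packet drops to improve freshness of information," arXiv:1807.09325.

[14] A. Li, Y. İnce, and E. Uysal, "Optimal preemption: Guaranteeing information freshness in mean age and beyond," arXiv:2611.26378.

[15] O. Ozel, "Timely status updating through intermittent sensing and transmission," arXiv:2001.01122.

[16] R. K. Deb and R. F. Serfozo, "Optimal control of batch service queues," *Adv. Appl. Probab.*, 1973.

[17] D. M. Topkis, "Minimizing a submodular function on a lattice," *Oper. Res.*, 1978.

[18] O. Hernández-Lerma and J. B. Lasserre, *Discrete-Time Markov Control Processes: Basic Optimality Criteria*. Springer, 1996.
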